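# Success Concepts for Causal Experiments

Claude

*Autonomous unpublished manuscript*

### How Many Randomized Experiments It Takes to Learn, Rather than Identify, a Causal Graph

**Abstract** About $\log_2 p$ randomized experiments identify a causal graph on $p$ variables. We ask how many are needed to learn it from samples, assuming faithfulness and continuous positive densities but no parametric form. For every set of experiments and every question about the graph, we give graphical conditions that are necessary and sufficient for *decidability*, for *progressive solvability* and, in the absence of hidden variables, for *pointwise consistency*. The smallest fixed design that permits consistent learning of the graph turns out to have exactly $p$ experiments. No number of experiments suffices unless one of them randomizes at least $p-2$ variables at once. For graphs of in-degree at most $d\le p-2$, consistency is possible exactly with the $(d-1)$-cover-free designs of group testing, and progress exactly with the $d$-cover-free ones. Choosing experiments adaptively lowers the cost of consistency to $\Theta(\log p)$. Progress still costs at least $p-1$, even if the causal order is known and all conditional densities are polynomials.

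**Keywords** Causal Discovery · Experimental Design · Decidability · Progressive Solvability · Cover-Free Families

## 1 Introduction: The Price of Success

Eberhardt et al. [2005] showed that a few experiments go a long way. If there are no hidden variables and the data are faithful to an acyclic graph on $p$ variables, then about $\log_2 p$ experiments, each randomizing some subset of the variables, determine the graph. If only one variable can be randomized at a time, $p-1$ experiments are enough [Eberhardt et al., 2006]. These bounds need no parametric assumptions, and a large theory of experimental design has grown out of them [Hauser and Bühlmann, 2012, Hyttinen et al., 2013, Shanmugam et al., 2015]. But they are identifiability results. They suppose that an oracle reports the conditional independences of each experiment.

Genin and Mayo-Wilson [2024] argue that one should go on to ask in what sense an identified problem can be solved from samples. The least one can demand is pointwise consistency: the chance of the right answer tends to one. A consistent method is *progressive* if that chance never drops appreciably as the sample grows. It is a *decision procedure* if the chance of a wrong answer is small at every sample size. They study these concepts for passive observation of linear models. We study them for experiments on nonparametric models, and ask how many experiments each concept costs.

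There is reason to distrust the oracle. With a continuous conditioning variable, no test of conditional independence has both valid level and nontrivial power [Shah and Peters, 2020]. No finite-precision test is even pointwise consistent [Boeken et al., 2026], and Sutherland [2026] extends this to arbitrary tests and continuous densities. These results concern a single passively observed distribution. An experimenter has much more to work with, since she controls some variables and can compare the same mechanisms across experiments.

We determine how much this extra power is worth. Theorem 2 classifies all questions about the graph, for all sets of experiments. Table 1 gives the consequences for learning the whole graph.

**Table 1** The cost of learning a fully observed graph on $p\ge3$ variables

| | Experiments, fixed in advance | Experiments, chosen adaptively | Experiments fixed in advance, in-degree $\le d$ | Variables randomized at once |
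|---|---|---|---|---|
| Identifiability (known) | $\Theta(\log p)$ | $\Theta(\log p)$ | $O(\log p)$ | $1$ |
| Pointwise consistency | $p$ | $\Theta(\log p)$ | $\kappa(d-1,p)$ | $p-2$ |
| Progressive solvability | $p$ | $p-1$ or $p$ | $\kappa(d,p)$ | $p-2$ |

Here $2\le d\le p-2$, and $\kappa(d,p)$ is the least size of a $d$-cover-free design. It is of order $\min\{p,d^2\log p\}$, up to a factor of $\log d$.

Large experiments were already known to be necessary when there are hidden confounders [Eberhardt, 2013]. For that setting, Kocaoglu et al. [2017] learn ancestry from separating systems, and learn edges by randomizing enough variables to block indirect paths. Our upper bounds for fixed designs build on their ideas. The lower bounds show that such experiments cannot be avoided even when nothing is hidden, faithfulness holds, and far smaller designs identify the graph.

Two limits of scope should be stated. First, randomized variables are drawn from densities. These may be as concentrated as the experimenter likes, but she cannot set a real variable with infinite precision. Second, the lower bounds for pointwise consistency use mechanisms that are merely continuous. Regularity assumptions, such as a known modulus of continuity, restore consistent tests of conditional independence [Boeken et al., 2024, 2026]. The lower bounds for decidability and progress, by contrast, hold even for polynomial mechanisms.

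Section 2 gives definitions. Section 3 proves the main technical result, which says when one graph can imitate another. Section 4 classifies questions. Sections 5 and 6 treat fixed and adaptive designs.

## 2 Experiments and Success: Mathematical Definitions

Let $O=\{1,\dots,p\}$ index the observed variables. A **graph** is a directed acyclic graph $G$ on a finite set $V\supseteq O$. It is **fully observed** if $V=O$. All variables take values in $[0,1]$. A **$G$-model** $M$ assigns to each $v\in V$ a continuous, positive **kernel** $k_v(x_v\mid x_{\mathrm{pa}(v)})$ with $\int k_v\,dx_v=1$. The model is **polynomial** if its kernels are.

An **experiment** is a set $S\subseteq O$ of variables to be randomized. Passive observation, $S=\emptyset$, counts as an experiment. Put
$$D_S^M(x_O)=\int\prod_{v\notin S}k_v\;dx_{V\setminus O}.$$
If $X_S$ is drawn from a density $\rho$, the observed variables have density $\rho(x_S)D^M_S(x_O)$. We write $D_S(x_A)$ for the margin of $D_S$ on $A$. A **design** $\mathcal S$ is a nonempty set of experiments.

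A **method** $\lambda$ specifies, for each $n$, a measurable and possibly randomized procedure with $n$ steps. At each step it chooses an experiment $S$ and a density $\rho$ in light of the past, and receives one observation. At the end it gives an answer or suspends judgement. The probability of any event $E$ concerning the run has the form
$$P^n_M(E)=\sum_{S_1,\dots,S_n}\int\varphi_{E,S_1,\dots,S_n}(x^1,\dots,x^n)\prod_{\ell=1}^nD^M_{S_\ell}(x^\ell)\,dx, \tag{1}$$
where the functions $\varphi\ge0$ do not depend on $M$. Setting all kernels to $1$ shows that they are integrable. The method **uses** $\mathcal S$ if it performs only experiments in $\mathcal S$.

A **constraint** is a conditional independence or a conditional invariance:
$$D_S(x_{A\cup B\cup C})D_S(x_C)=D_S(x_{A\cup C})D_S(x_{B\cup C}),$$
$$D_S(x_{A\cup C})D_{S'}(x_C)=D_{S'}(x_{A\cup C})D_S(x_C),$$
for disjoint $A,B,C\subseteq O$. A graph **entails** the constraints that hold in all its models. A $G$-model is **faithful** if it satisfies no others. Write $G\preceq H$ if $G$ entails every constraint on experiments in $\mathcal S$ that $H$ entails. This holds, for instance, if $G$ results from $H$ by deleting edges.

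A **question** is a collection of disjoint nonempty sets of graphs, called **answers**. The following definitions are adapted from Genin and Mayo-Wilson [2024]. In each, $M$ ranges over the faithful models of the graphs in the answers, and $\mathcal A_M$ is the answer containing the graph of $M$.

- A method is **pointwise consistent** if $P^n_M(\lambda=\mathcal A_M)\to1$.
- It is an **$\alpha$-decision procedure** if, in addition, its chance of giving a wrong answer is at most $\alpha$ for all $n$.
- It is **$\alpha$-progressive** if it is pointwise consistent and $P_M^{n'}(\lambda=\mathcal A_M)>P_M^n(\lambda=\mathcal A_M)-\alpha$ whenever $n'>n$.

A question is **decidable in the limit** with $\mathcal S$ if some pointwise consistent method uses $\mathcal S$. It is **decidable**, or **progressively solvable**, with $\mathcal S$ if for every $\alpha>0$ some $\alpha$-decision procedure, or $\alpha$-progressive method, uses $\mathcal S$. The methods we construct read only finitely many digits of each observation. The lower bounds apply to all methods.

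Finally, we define the graphical invariant that governs the results. Let $G_S$ be $G$ with the arrows into $S$ deleted. Every vertex counts as its own ancestor. Let $W_G(A,S)$ be the set of ancestors of $A$ in $G_S$ that lie outside $S$. The **signature** $\mathrm{sig}_{\mathcal S}(G)$ consists of the following **items**, for $S,S'\in\mathcal S$ and distinct $u,v\in O$:

- the *dependence* $(S,\{u,v\})$, if $u$ and $v$ have a common ancestor in $G_S$;
- the *change* $(v,\{S,S'\})$, if $W_G(v,S)\ne W_G(v,S')$.

The signature depends only on the ancestor relations of the graphs $G_S$. For passive observation it is the marginal independence graph of Textor et al. [2015].

## 3 Imitation, Or the Geometry of Experiments

Consider the chain $X\to Z\to Y$ with kernels $k_X=1$, $k_Z=1+\theta f(x)s(z)$ and $k_Y=1+\theta s(z)f(y)$. Here $f$ and $s$ have mean zero, and $s$ oscillates rapidly and has mean square one. The joint density is $1+\theta^2f(x)f(y)$ plus oscillating terms. At moderate sample sizes it looks as if $X$ acts on $Y$ directly. This is the device of Shah and Peters [2020]: a signal travels in the fine digits of $Z$.

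Randomizing $Z$ exposes the trick. But suppose there are two mediators. Send a signal of strength $t$ through each, and a third signal, of strength $-t$, that needs both. The apparent direct effect is $t+t-t$ if neither is randomized, and $t$ if just one is. Only randomizing both exposes it. In this section we show that such cancellations can reproduce every sufficiently weak model that the signature does not rule out.

### 3.1 Slots

Let $(\phi,\psi):[0,1]\to[0,1]^2$ be Hilbert's curve, which is continuous and measure preserving. The functions $\pi_r=\phi\circ\psi^{r-1}$ are continuous, and under Lebesgue measure they are independent and uniform. The idea is due to Steinhaus [1936]. Call $\pi_r(x_v)$ the $r$-th **slot** of $x_v$.

A function **lives on** $I\subseteq\mathbb N$ if it is a continuous function of the slots with indices in $I$. A model lives on $I$ if its kernels do. The operator $E_I$ integrates out all other slots.

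The **norm** of a model is $\|M\|=\max_v\|\log k_v\|_\infty$. Its **rank** is the dimension of the span of $1$ and all one-variable sections of its kernels. A **simple** model is a model of finite rank, together with a finite set of slots on which it lives. Slots not yet in use are **fresh**.

**Lemma 1** *If $G$-models $M$ and $M'$ live on disjoint sets of slots, the products of their kernels form a $G$-model $M\otimes M'$, and $D_S^{M\otimes M'}=D_S^MD_S^{M'}$. It is faithful if $M$ is. Its probabilities (1) differ from those of $M$ by a factor of at most $e^{n|V|\|M'\|}$.*

*Proof* By independence of the slots, integrals of products factor. So the kernels are normalized and all margins multiply. This also gives the last claim.

Suppose the product satisfies a constraint. Let $\beta$ and $\beta'$ be the ratios of its two sides in $M$ and $M'$. They are independent and $\beta\beta'=1$, so $\beta$ is constant. As $\beta$ is a ratio of conditional probability densities, it equals $1$. So $M$ satisfies the constraint. ∎

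Under $\otimes$, norms are subadditive and ranks submultiplicative. The next lemma is the usual polynomial argument [Meek, 1995, Boeken et al., 2024].

**Lemma 2** *If $M,F$ are $G$-models and $F$ is faithful, the kernelwise mixture $(1-\tau)M+\tau F$ is faithful for all but finitely many $\tau\in[0,1]$. Every $G$ has faithful models of bounded rank and arbitrarily small norm. They may be taken polynomial, or simple on any one slot.*

*Proof* At any point, the difference between the sides of a constraint is a polynomial in $\tau$. So a constraint violated at an endpoint is violated for all but finitely many $\tau$.

For each of the finitely many constraints that $G$ does not entail, choose a violating model. Violation survives uniformly small changes, so we may take it polynomial. Mixing these models in turn gives a faithful polynomial model. Mixing that with the uniform model makes the norm small without raising the rank. Substituting $\pi_r(x_v)$ for each $x_v$ preserves rank, norm and faithfulness. ∎

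**Lemma 3** *Let $M$ live on a finite disjoint union $I\cup J$. Obtain $M_r$ by moving the slots $J$ to $J_r$, where $I,J_1,J_2,\dots$ are pairwise disjoint. Then $P^n_{M_r}(E)$ converges to the value of (1) with $E_ID_S^M$ in place of $D_S^M$.*

*Proof* The functions $\prod_\ell D^{M_r}_{S_\ell}(x^\ell)-\prod_\ell E_ID^M_{S_\ell}(x^\ell)$ are uniformly bounded. Given the slots in $I$, they are independent and have mean zero, so they are orthogonal. Hence they tend to zero weakly in $L^2$. By boundedness, they tend to zero against every integrable $\varphi$. ∎

Say that $M_r\to M$ **on** $\mathcal S$ if $P^n_{M_r}(E)\to P^n_M(E)$ for all methods, all $n$, and all events $E$ on which only experiments in $\mathcal S$ are performed.

### 3.2 The Imitation Theorem

Let $M$ be simple, with slots $I$. A simple model $M'$ **imitates** $M$ on $\mathcal S$ if its slots include $I$ and $E_ID_S^{M'}=D_S^M$ for all $S\in\mathcal S$. The extra slots of $M'$ can be renamed at will.

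**Theorem 1** *Suppose $\mathrm{sig}_{\mathcal S}(H)\subseteq\mathrm{sig}_{\mathcal S}(G)$. For every $q$ there is $q'$ such that for every $\epsilon>0$ there is $\delta>0$ with the following properties.*

1. *Every simple $H$-model of rank $\le q$ and norm $\le\delta$ is imitated on $\mathcal S$ by a simple $G$-model of rank $\le q'$ and norm $\le\epsilon$.*
2. *Every such $H$-model is a limit on $\mathcal S$ of faithful simple $G$-models of rank $\le q'$ and norm $\le\epsilon$.*
3. *Part 2 remains true with "polynomial" in place of "simple" for both graphs.*

We need two lemmas. Call $A\subseteq O$ **connected in** $S$ if it cannot be split into two nonempty parts with no common ancestor in $G_S$.

**Lemma 4** *The following hold for any normalized kernels on $G$, positive or not.*

1. *$D_S(x_A)$ depends on $S$ only through $W(A,S)$, and equals $1$ if that set is empty.*
2. *If $B$ and $B'$ have no common ancestor in $G_S$, then $D_S(x_{B\cup B'})=D_S(x_B)D_S(x_{B'})$.*
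3. *$W(A,S)\cap S'=\emptyset$ iff $W(A,S)\subseteq W(A,S')$. In that case, if $A$ is connected in $S$, it is connected in $S'$.*
4. *$W(A,S)=W(A,S')$ iff $W(v,S)=W(v,S')$ for all $v\in A$.*

*Proof* Integrate out the non-ancestors of $A$ in reverse causal order. This shows that $D_S(x_A)$ is the margin of $\prod_{w\in W(A,S)}k_w$, which gives 1. In 2, the products for $B$ and $B'$ involve disjoint variables.

On a directed path of $G_S$ that ends in $A$, all vertices after the first lie in $W(A,S)$. If that set misses $S'$, all such paths survive in $G_{S'}$. This gives 3. For 4, note that $W(A,S)=\bigcup_{v\in A}W(v,S)$, and apply 3 to each $\{v\}$. ∎

Let $f_1,\dots,f_b$ be one-variable functions that live on a finite set $I$, have mean zero, and are bounded by $1$. A **word** $a$ is a nonempty set $A\subseteq O$, its *support*, with an index $a_v\le b$ for each $v\in A$. Put $f_a=\prod_{v\in A}f_{a_v}(x_v)$. A **signal** is a pair $g=(a,W)$, where $W=W_G(A,S)\neq\emptyset$ for some $S\in\mathcal S$ in which $A$ is connected.

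**Lemma 5** *For any real strengths $(t_g)$ there are normalized kernels on $G$, living on finitely many slots, such that for every $S$,*
$$E_ID_S=\sum_\Gamma\ \prod_{g=(a,W)\in\Gamma}t_gf_a. \tag{2}$$
*Here $\Gamma$ ranges over the sets of signals whose supports are pairwise disjoint, and whose sets $W$ are pairwise disjoint and miss $S$. The rank is bounded in terms of $G$ and $b$. As $t\to0$ the kernels tend uniformly to $1$, at a rate depending only on $G$ and $b$.*

*Proof* Let $\mathrm{fa}(w)=\{w\}\cup\mathrm{pa}(w)$. Fix a signal $g=(a,W)$ arising from $S$. The subgraph of $G_S$ on the ancestors of $A$ is connected, and its edges are the edges into $W$. So the sets $\mathrm{fa}(w)$, $w\in W$, cover $A$, and their intersection graph is connected.

On one fresh slot choose functions $\iota_g\geq0$, one for each signal, with mean one and disjoint supports. For $w\in W$, define $\tau_{g,w}$ as the product of the following factors.

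- For each pair of distinct $w,w'\in W$ and each $u\in\mathrm{fa}(w)\cap\mathrm{fa}(w')$, take a fresh slot $r$. Put the *link* $\sqrt3\,(2\pi_r(x_u)-1)$ into both $\tau_{g,w}$ and $\tau_{g,w'}$. A link has mean zero and mean square one.
- For each $v\in A$, put $f_{a_v}(x_v)\iota_g(x_v)$ into $\tau_{g,v}$ if $v\in W$. Otherwise put it into $\tau_{g,w}$ for one child $w\in W$ of $v$.

Then $\tau_{g,w}$ depends only on $x_{\mathrm{fa}(w)}$, and $\int\tau_{g,w}\,dx_w=0$. Indeed, if $w$ has a child in $W$, then $\tau_{g,w}$ contains a link in $x_w$. If not, then $w\in A$, and $f_{a_w}(x_w)$ is the only factor involving the slots $I$ of $x_w$.

Choose numbers $\theta_{g,w}$ of modulus $|t_g|^{1/|W|}$ with product $t_g$, and set
$$k_w=1+\sum_{g=(a,W):\,w\in W}\theta_{g,w}\tau_{g,w}.$$
The claims about rank and convergence are immediate.

Now expand $\prod_{w\notin S}k_w$ and apply $E_I$. Each term assigns to each signal a subset of its $W\setminus S$, and these subsets are pairwise disjoint. If one of them is neither empty nor all of $W$, then by connectedness some link occurs exactly once, and the term vanishes. If two of the signals used have overlapping supports, the term vanishes because $\iota_g\iota_{g'}=0$. In the remaining terms every link is squared, and the squared links and the $\iota$'s integrate to one. This leaves (2), in which no hidden variable occurs. ∎

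*Proof (Theorem 1)* (1) Let $M$ be the $H$-model and $I$ its slots. The one-variable sections of all the $D_S^M$ lie in a space that contains $1$, lives on $I$, and has dimension at most $q^{|V(H)|}$. Choose an Auerbach basis $f_1,\dots,f_b$ of its mean-zero part. Thus the basis vectors and their coordinate functionals have norm one for the supremum norm. Then
$$D_S^M=1+\sum_a\mu_a(S)f_a,\qquad|\mu_a(S)|\le2^p\|D_S^M-1\|_\infty.$$
Taking the margin on $A$ deletes the words whose support is not contained in $A$. Lemma 4 and the inclusion of signatures therefore give the following, for each word $a$ with support $A$ and each $S\in\mathcal S$.

- (i) $\mu_a(S)$ depends on $S$ only through $W_G(A,S)$, and is zero if that set is empty.
- (ii) If $A$ splits into two parts with no common ancestor in $G_S$, then $\mu_a(S)$ is the product of the coefficients of the two subwords.

By Lemma 4, the coefficients of (2) also satisfy (i) and (ii), whatever the strengths.

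We choose the strengths by induction on the size of the support, so that (2) has coefficients $\mu_a(S)$ for all $S\in\mathcal S$. Suppose this has been done for supports smaller than $A$. The coefficient of $f_a$ in (2) is
$$\sum_Wt_{(a,W)}\mathbf 1[W\cap S=\emptyset]+\nu_a(S),$$
where $\nu_a(S)$ is the coefficient obtained when all strengths not yet chosen are zero. We need the first sum to equal $\Delta(S)=\mu_a(S)-\nu_a(S)$.

If $A$ is not connected in $S$, then $\Delta(S)=0$ by (ii) and the induction hypothesis. If $W_G(A,S)=\emptyset$, then $\Delta(S)=0$ by (i). In both cases Lemma 4.3 shows that every $W$ in the sum meets $S$, so the equation holds.

For the remaining $S$, the pair $(a,W')$ with $W'=W_G(A,S)$ is a signal, and $\Delta(S)$ depends only on $W'$. By Lemma 4.3 the equations read
$$\sum_{W\subseteq W'}t_{(a,W)}=\Delta(W').$$
This system is triangular with unit diagonal, so it has a solution. That completes the induction.

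The strengths are polynomials in the $\mu_a(S)$ with no constant term, and the polynomials depend only on $G$, $\mathcal S$ and $b$. So the strengths tend to zero with $\delta$, uniformly in $M$. Lemma 5 now gives the imitation.

(2) Take an imitation of norm at most $\epsilon/2$ and move its extra slots as in Lemma 3. Multiply the $r$-th model by a faithful model from Lemma 2, on a fresh slot, with norm tending to zero. By Lemma 1 the products are faithful and have the same limit.

(3) Let $M$ be polynomial. Substituting $\pi_1(x_v)$ for $x_v$ makes it simple. Take an imitation of norm at most $\epsilon/2$, with extra slots $J$. Its kernels are continuous functions of the pairs $(y_v,z_v)=(\pi_1(x_v),\pi_J(x_v))$.

Let $\zeta_r$ be a continuous zigzag that maps each of $r$ equal subintervals affinely onto $[0,1]$. In the kernels, put $y_v=x_v$ and $z_v=\pi_J(\zeta_r(x_v))$ instead. This does not raise the rank. On each subinterval, $y_v$ varies by at most $1/r$ and $z_v$ is uniform. By uniform continuity, the new kernels are normalized up to an error tending uniformly to zero. For the same reason, the products in (1) converge to those of $M$ against continuous functions, when all $S_\ell\in\mathcal S$. Being bounded, they converge against integrable functions too.

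Finally make three changes, each tending uniformly to zero as $r\to\infty$. Replace a basis of the sections by nearby polynomials, subtract the normalization error, and mix in a fixed faithful polynomial model as in Lemma 2. The rank stays bounded and the limit is unaffected. ∎

The same construction gives the signature its statistical meaning.

**Lemma 6** *$G$ entails that $X_u$ and $X_v$ are independent under $D_S$ iff the dependence $(S,\{u,v\})$ is absent from its signature. It entails $D_S(x_v)=D_{S'}(x_v)$ iff the change $(v,\{S,S'\})$ is absent. In particular, $G\preceq H$ implies $\mathrm{sig}_{\mathcal S}(G)\subseteq\mathrm{sig}_{\mathcal S}(H)$.*

*Proof* Absent items give constraints by Lemma 4. For present items, use Lemma 5 with one weak signal. A dependence gives $E_ID_S=1+tf(x_u)f(x_v)$. If $W(v,S)\not\subseteq W(v,S')$, the signal on $W(v,S)$ gives $E_ID_S=1+tf(x_v)$ and $E_ID_{S'}=1$. ∎

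## 4 Questions: The General Case

No question with two answers has a uniformly consistent solution, since every graph has faithful models near the uniform one. The other three success concepts have exact criteria. Fix a design $\mathcal S$ and drop it from the notation.

**Theorem 2**

1. *A question is decidable iff there are no $G,H$ in different answers with $\mathrm{sig}(G)\subseteq\mathrm{sig}(H)$.*
2. *A question is progressively solvable iff there is no chain $\mathrm{sig}(G_1)\subseteq\mathrm{sig}(G_2)\subseteq\mathrm{sig}(G_3)$ with $G_1,G_3$ in one answer and $G_2$ in another. Here $G_1=G_3$ is allowed.*
3. *A question about fully observed graphs is decidable in the limit iff there are no $G\preceq H$ in different answers with $\mathrm{sig}(G)=\mathrm{sig}(H)$.*

*Parts 1 and 2 allow any number of hidden variables. They remain true if only polynomial models are considered.*

We first collect three lemmas. The first supplies the tools for the positive claims, in the manner of Genin and Kelly [2017] and Genin [2018]. Perform the experiments of $\mathcal S$ in rotation, with uniform randomization. Round $m$ ends when each has been performed $m$ times. The **violation** of a constraint is the integral of the absolute difference between its sides.

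**Lemma 7** *The violation of each constraint on $\mathcal S$ can be estimated consistently. Moreover, for each $\alpha>0$ there are an alarm and sets of items $T_m$, computed from the first $m$ rounds, such that in every faithful $G$-model:*

1. *almost surely, $T_m=\mathrm{sig}(G)$ for all large $m$;*
2. *on an event $\Omega$ of probability greater than $1-\alpha$, we have $T_m\subseteq\mathrm{sig}(G)$ for all $m$, and the alarm never sounds;*
3. *off $\Omega$, the alarm almost surely sounds.*

*Proof* Histograms with cells of side $2^{-\lfloor\log\log m\rfloor}$ converge uniformly to the $D_S$ in probability, by Hoeffding's inequality and uniform continuity. Substituting them for the densities gives the estimates.

Enumerate the dyadic boxes. In round $m$, form a closed confidence interval for the probability of each of the first $m$ boxes in each experiment. By Hoeffding's inequality the widths can tend to zero while the chance of any error in round $m$ is at most $\alpha/(2m^2)$. Put an item in $T_m$ if all distributions compatible with these intervals exhibit that dependence or change. Sound the alarm once two intervals for the same box and experiment are disjoint.

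Let $\Omega$ be the event that no interval ever errs. Then 2 follows from Lemma 6. By Borel–Cantelli, almost surely only finitely many rounds err. Since the widths shrink, this gives 3. It also gives 1, because every true dependence or change is witnessed by at most three boxes. ∎

**Lemma 8** *Let $\lambda$ be $\alpha$-progressive and use $\mathcal S$, and let $\mathcal T\subseteq\mathcal S$. Suppose $\mathrm{sig}_{\mathcal T}(G_1)\subseteq\mathrm{sig}_{\mathcal T}(G_2)$ and $\mathrm{sig}_{\mathcal S}(G_2)\subseteq\mathrm{sig}_{\mathcal S}(G_3)$, where $G_3$ lies in the answer $\mathcal A$ and $G_2$ lies in another. Then for every $q$, all simple $G_1$-models $M$ of rank $\le q$ and sufficiently small norm satisfy*
$$P^n_M(\lambda=\mathcal A\text{ and all experiments performed lie in }\mathcal T)\le\alpha\quad\text{for all }n.$$
*The same holds within the class of polynomial models.*

*Proof* Theorem 1, applied to $G_1$ and $G_2$, supplies a rank bound $q'$. Let $M'$ be a faithful simple $G_2$-model of rank at most $q'$ and small norm. By Theorem 1 it is a limit on $\mathcal S$ of faithful $G_3$-models. Hence
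$$P^{n'}_{M'}(\lambda=\mathcal A)\ge P^n_{M'}(\lambda=\mathcal A)-\alpha\quad\text{for all }n'>n.$$
By consistency the left side tends to zero, so $P^n_{M'}(\lambda=\mathcal A)\le\alpha$. If $M$ has small enough norm, it is a limit on $\mathcal T$ of such models $M'$. For polynomial models, use Theorem 1.3 in both places. ∎

The last lemma is a statistical form of the locking sequence argument of Blum and Blum [1975]; compare Dembo and Peres [1994]. A **gauge** assigns to each simple $G$-model a value $|R|\in[\|R\|,\infty]$, subject to two conditions. It is subadditive under $\otimes$, and faithful simple models of arbitrarily small gauge exist on fresh slots. The norm is one example.

**Lemma 9** *Suppose $P^n_M(\lambda=\mathcal A)\to1$ in every faithful $G$-model. Fix a gauge, a simple $G$-model $B$, and $\eta,\delta\in(0,1)$. Then there are a simple $G$-model $R$ on fresh slots with $|R|<\eta$, and numbers $\epsilon>0$ and $N$, such that*
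$$P^n_{B\otimes R\otimes R'}(\lambda=\mathcal A)\ge1-\delta$$
*for all $n\ge N$ and all simple $G$-models $R'$ on further fresh slots with $|R'|\le\epsilon$.*

*Proof* Suppose not. Choose $c>0$ with $e^{c|V|}(1-\delta)<1-\delta/2$, and a faithful $R_0$ with $|R_0|<\eta/2$. Given $R_0,\dots,R_{k-1}$, apply the supposition to their product, with $N=k$ and
$$\epsilon=2^{-k-1}\min\{\eta,\,c/n_1,\dots,c/n_{k-1}\}.$$
This yields $R_k$ with $|R_k|\le\epsilon$, and $n_k\ge k$, such that the chance of $\mathcal A$ at $n_k$ in $B\otimes R_0\otimes\dots\otimes R_k$ is below $1-\delta$.

The norms are summable, so the infinite product has continuous, positive, normalized kernels. By Lemma 1 it is faithful, and its chance of $\mathcal A$ at every $n_k$ is below $1-\delta/2$. This contradicts the hypothesis. ∎

*Proof (Theorem 2)* (1) Suppose such $G,H$ exist, and let $\mathcal A$ contain $G$. A $\frac12$-decision procedure gives $\mathcal A$ with chance at most $\frac12$ in every faithful $H$-model. By Theorem 1 and Lemma 2, the same holds at every $n$ in some faithful $G$-model. This contradicts consistency.

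Conversely, give an answer containing a graph whose signature lies within $T_m$, and suspend judgement if there is none. By Lemma 7, this method never errs on $\Omega$ and is almost surely eventually right.

(2) Given a chain, Lemma 8 with $\mathcal T=\mathcal S$ and $\alpha=\frac12$ contradicts consistency in a faithful $G_1$-model of small norm.

Conversely, suppose there is no chain. Then graphs with the same signature lie in the same answer. Put $\Sigma_m=T_1\cup\dots\cup T_m$. Until the alarm sounds, find the latest $\Sigma_\ell$, $\ell\le m$, that is the signature of a graph in the question, and give that graph's answer. After the alarm, give the answer of a graph with signature $T_m$. In either case, suspend judgement if there is no such graph.

The method is consistent by Lemma 7. On $\Omega$ the sets $\Sigma_m$ increase to the true signature, so abandoning the true answer would produce a chain. Hence the chance of the true answer drops by less than $\alpha$.

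For polynomial models, use Theorem 1.3 in the negative halves of (1) and (2).

(3) Suppose such $G\preceq H$ exist, $\lambda$ is consistent, and $\mathcal A$ contains $G$. Apply Lemma 9 with the norm as gauge, $B$ uniform and $\delta=\frac14$, obtaining $R,\epsilon,N$.

There is an $H$-model $\hat R$ with the same slots as $R$ and the same densities on $\mathcal S$. To construct it, put $\hat k_v=D^R_S(x_v\mid x_{\mathrm{pa}_H(v)})$ for any $S\in\mathcal S$ omitting $v$, and $\hat k_v=1$ if there is none. Since $G\preceq H$, the model $R$ satisfies the invariances entailed by $H$, so the choice of $S$ is immaterial. It also satisfies the independences entailed by $H$, so $D^R_S$ factorizes over $H_S$. The factors for $v\in S$ equal $1$. Thus $D_S^R=\prod_{v\notin S}\hat k_v$.

By Lemma 2 and Theorem 1, some faithful simple $H$-model $F$ on a fresh slot is imitated by a $G$-model $F'$ of norm at most $\epsilon$. Move the extra slots of $F'$ as in Lemma 3. Then $R\otimes F'_r\to\hat R\otimes F$ on $\mathcal S$. So $\lambda$ gives $\mathcal A$ with chance at least $\frac34$ in $\hat R\otimes F$, for all $n\ge N$. But this is a faithful $H$-model, a contradiction. If $G$ results from $H$ by deleting edges, we can take $\hat R=R$, and the argument allows hidden variables.

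Conversely, suppose there is no such pair. For each $G,H$ in different answers we hold a contest. If their signatures differ, $T_m$ decides it. Otherwise each graph entails a constraint that the other does not, and the graph whose constraint has the smaller estimated violation wins. There are finitely many graphs, so with probability tending to one the true graph wins all its contests. Then no graph in another answer does. Give the answer of a graph that wins all its contests. ∎

## 5 Designs: The Fixed Case

A design is **$r$-cover-free** if, for every $j\in O$ and every $C\subseteq O\setminus\{j\}$ with $|C|\le r$, one of its experiments contains $C$ and omits $j$. Let $\kappa(r,p)$ be the least size of such a design. Taking complements turns these designs into the superimposed codes of group testing [Kautz and Singleton, 1964, Erdős et al., 1985]. For $2\le r<p$ it is known that $\kappa(r,p)$ lies between constant multiples of $\min\{p,r^2\log p/\log r\}$ and $\min\{p,r^2\log p\}$ [D'yachkov and Rykov, 1982, Füredi, 1996].

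The **direct-cause graph** $\bar G$ on $O$ has an edge $u\to v$ if $G$ has a directed path from $u$ to $v$ with no observed interior vertex. Let $\mathfrak Q_d$ be the question whose answers are the individual fully observed graphs of in-degree at most $d$. Let $\mathfrak Q_d^{\rm hid}$ allow arbitrary hidden variables and ask for $\bar G$, presupposing that it has in-degree at most $d$.

**Theorem 3** *Let $2\le d\le p-1$.*

1. *$\mathfrak Q_d$ is decidable in the limit with $\mathcal S$ iff $\mathcal S$ is $(d-1)$-cover-free.*
2. *$\mathfrak Q_d$ is progressively solvable with $\mathcal S$ iff $\mathcal S$ is $\min\{d,p-2\}$-cover-free.*
3. *$\mathfrak Q_d^{\rm hid}$ is decidable in the limit with $\mathcal S$ iff it is progressively solvable with $\mathcal S$ iff $\mathcal S$ is $d$-cover-free.*

So for $d\le p-2$, assuming that there are no hidden variables does not save a progressive method a single experiment.

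Call a dependence $(S,\{u,v\})$ with $u\in S$ a **directed item** from $u$ to $v$. It belongs to the signature iff $u$ is an ancestor of $v$ in $G_S$. So the directed items depend only on $\bar G$.

**Lemma 10** *Let $\mathcal S$ be $1$-cover-free. Then proper ancestry among observed variables is the transitive closure of the directed items.*

*Suppose further that $G$ and $H$ have the same directed items but $\bar G\ne\bar H$. After possibly exchanging $G$ and $H$, there are an edge $i\to j$ of $\bar H$ that is not in $\bar G$, and a set $C$ of common parents of $j$ in $\bar G$ and $\bar H$, such that:*

1. *no experiment in $\mathcal S$ contains $C\cup\{i\}$ and omits $j$;*
2. *if the graphs are fully observed, have the same signature, and $\mathrm{pa}_G(j)=C$, then no experiment in $\mathcal S$ contains $C$ and omits $j$.*

*Proof* Every directed item records an ancestry relation. Every edge $u\to v$ of $\bar G$ yields a directed item, in an experiment containing $u$ and omitting $v$. This proves the first claim. It follows that $\bar G$ and $\bar H$ have a common causal order.

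Choose $j$ whose two parent sets differ. Let $i$ be the last vertex in their symmetric difference, say a parent in $\bar H$. Let $C$ consist of the parents of $j$ later than $i$.

Suppose $S$ contains $C\cup\{i\}$ and omits $j$. Then $i$ is an ancestor of $j$ in $H_S$. On a directed path from $i$ to $j$ in $G_S$, the last observed vertex before $j$ would lie in $C$. But the arrows into $C$ have been deleted. So the directed items differ, which proves 1.

In case 2, suppose $S$ contains $C$ and omits $j$. The ancestors of $j$ in $G_S$ are $C\cup\{j\}$, all later than $i$. So $i$ and $j$ have a common ancestor in $H_S$ but not in $G_S$, a contradiction. ∎

*Proof (Theorem 3)* *Sufficiency.* (1) Suppose $G\preceq H$ are distinct and have the same signature. By Lemma 10 they have a common causal order.

Every edge $u\to v$ of $G$ is in $H$. Otherwise $H$ would entail that $X_u$ and $X_v$ are independent given $X_{\mathrm{pa}_H(v)}$, in an experiment omitting $v$. The $G$-model whose only nonconstant kernel is $k_v=1+tf(x_u)f(x_v)$ violates this.

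Now take $i,j,C$ from Lemma 10. If $|C|\le d-2$, its first conclusion contradicts cover-freeness. If $|C|=d-1$, then $\mathrm{pa}_H(j)=C\cup\{i\}$ and so $\mathrm{pa}_G(j)=C$. Then its second conclusion contradicts cover-freeness. Apply Theorem 2.3.

(3) Consider a chain of signatures with $\bar G_1=\bar G_3$. Its ends have the same directed items, so $G_2$ has them too. If $\bar G_2\ne\bar G_1$, Lemma 10.1 contradicts $d$-cover-freeness, since $|C\cup\{i\}|\le d$. Apply Theorem 2.2.

(2) For $d\le p-2$ this follows from (3). For $d=p-1$, it suffices that distinct graphs have distinct signatures. This follows from Lemma 10.1 when $|C|\le p-3$, and from Lemma 10.2 when $|C|=p-2$.

*Necessity.* A set witnessing the failure of $r$-cover-freeness can be enlarged to have exactly $r$ elements. Vertices not mentioned below are isolated.

(1) Suppose no experiment contains $C$ and omits $j$, where $|C|=d-1$. Choose $i\notin C\cup\{j\}$. Let $G$ have edges $i\to c\to j$ for $c\in C$, and let $H$ add $i\to j$. Every experiment randomizes $j$ or leaves some $c$ free, so $G_S$ and $H_S$ have the same ancestor relation. Apply Theorem 2.3.

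(2) For $d=p-1$ use (1). Otherwise suppose no experiment contains $C\cup\{i\}$ and omits $j$, where $|C|=d-1$ and $i\notin C$. Choose a further vertex $h$. Give both graphs the edges $h\to i$, and $h\to c$, $i\to c$, $c\to j$ for $c\in C$. Add $i\to j$ to $G$, and $h\to j$ to $H$.

If $j\in S$, or if some $c\notin S$, the ancestor relations agree. In the remaining experiments $C\subseteq S$ and $i,j\notin S$. There the dependent pairs in both graphs are the pairs within $\{h,i,j\}$ and the pairs $\{c,j\}$. In both graphs, two such experiments have the same $W(j,\cdot)$ iff they agree on $h$. These sets $W(j,\cdot)$ are nonempty and miss $C$, unlike those of all other experiments. The sets $W(v,\cdot)$ for $v\ne j$ agree because $j$ has no children. So the signatures coincide, and $G,H,G$ is a chain for Theorem 2.2.

(3) Suppose again that no experiment contains $C\cup\{i\}$ and omits $j$. Take the graphs of (1) and add to both a hidden common parent of $i$ and $j$. The only new case is $C\subseteq S$ with $i,j\notin S$. There the dependent pairs in both graphs are $\{i,j\}$ and the pairs $\{c,j\}$. In each graph, $W(j,\cdot)$ takes a single value on these experiments and takes it on no others. So the signatures coincide. Apply the proof of Theorem 2.3 with $\hat R=R$. ∎

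**Corollary 1** *Let $p\ge3$. The smallest design with which the unrestricted question $\mathfrak Q_{p-1}$ is decidable in the limit has exactly $p$ experiments. The same holds for progressive solvability. If experiments may randomize at most $k$ variables, then $\mathfrak Q_d$ is decidable in the limit iff $k\ge d-1$.*

*Proof* For each of the $p(p-1)$ ordered pairs $(i,j)$, a $(p-2)$-cover-free design contains $O\setminus\{j\}$ or $O\setminus\{i,j\}$. One experiment serves at most $p-1$ pairs, so $p$ are needed. The $p$ sets $O\setminus\{j\}$ suffice. For the last claim, apply Theorem 3 to the design of all sets of size at most $k$. ∎

In particular, single-variable experiments cannot consistently recover a graph on four variables. Ancestry is much cheaper than direct causation. Splitting $O$ by each binary digit of the index, and taking both halves, gives a $1$-cover-free design of size $2\lceil\log_2p\rceil$.

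**Corollary 2** *With a $1$-cover-free design and arbitrary hidden variables, the ancestry relation on $O$ is progressively solvable. The direction of an ancestry relation, presupposing that there is one, is decidable.*

*Proof* By Lemma 10, inclusion of signatures implies inclusion of ancestry relations. Apply Theorem 2.1 and 2.2. ∎

## 6 Adaptive Designs, Or: The Logarithm Returns

A method has **budget** $K$ if each of its runs performs at most $K$ distinct experiments. Which ones it performs may depend on $n$ and on the data. Adaptivity cannot reduce the size of the largest experiment, since Corollary 1 already allows it. It does reduce the number, but only for the weakest success concept.

**Theorem 4** *Consider $\mathfrak Q_{p-1}$, with $p\ge3$.*

1. *Some pointwise consistent method has budget $4\lceil\log_2p\rceil$.*
2. *Every pointwise consistent method has budget at least $\log_2p$.*
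3. *Every $\alpha$-progressive method has budget at least $(1-\alpha)(p-1)$, even if only polynomial models are considered.*

*Both lower bounds hold even if the causal order is known, in which case passive observation identifies the graph.*

The upper bound rests on a division of labor. Observation cannot tell which conditional dependences are zero, but it can eventually rank the nonzero ones above the rest. Experiments can then find the cutoff by bisection.

*Proof (Theorem 4)* (1) Divide the $n$ steps into $4\lceil\log_2p\rceil$ blocks of equal size, up to rounding. Spend $2\lceil\log_2p\rceil$ blocks learning ancestry as in Corollary 2, and choose a compatible order.

For $i$ before $j$, the edge $i\to j$ is present iff $X_i$ and $X_j$ are dependent given the other predecessors of $j$. Spend one block on passive observation, and sort these $\binom p2$ constraints by decreasing estimated violation. With probability tending to one, the order is correct and the true edges form an initial segment of the list.

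In the experiment $O\setminus\{j\}$, the variables $X_i$ and $X_j$ are dependent iff $i\to j$. By Lemma 7 one block tests this consistently. Bisection finds the end of the initial segment with $\lceil\log_2(\binom p2+1)\rceil\le2\lceil\log_2p\rceil-1$ such tests.

For the lower bounds, let $G_k$, $1\le k\le p$, have all edges $u\to v$ with $2\le u<v$, together with the edges $1\to v$ for $2\le v\le k$. So $G_p$ is complete. Say that $S$ **checks** $k$ if $k$ is the least element of $\{2,\dots,p\}\setminus S$. An experiment checks at most one $k$. Let $\mathcal T_k$ be the set of experiments that do not check $k$.

If $S\in\mathcal T_k$, then either $k\in S$, or some path $1\to c\to k$ with $2\le c<k$ survives. So deleting $1\to k$ from $G_k$, or from $G_p$, leaves the signature on $\mathcal T_k$ unchanged.

(3) Apply Lemma 8 with $\mathcal S$ the design of all experiments and $\mathcal T=\mathcal T_k$. Take $G_p$ as the first and third graph, and $G_p$ without $1\to k$ as the second. By Lemma 2, one faithful $G_p$-model $M$ is small enough for every $k$. In it, the chance of answering $G_p$ without checking $k$ is at most $\alpha$.

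The chance of answering $G_p$ tends to one. So each $k$ is checked with chance at least $1-\alpha-o(1)$, and the expected number of distinct experiments is at least $(1-\alpha)(p-1)-o(1)$.

(2) Let $\lambda$ be consistent with budget $K$, and fix $\delta\in(0,1)$. A **descent** from a simple $G_k$-model $R$ is a sequence $R=R^k,R^{k-1},\dots,R^1$ in which each $R^{l-1}$ is a $G_{l-1}$-model imitating $R^l$ on $\mathcal T_l$. Let $|R|_k$ be the infimum of $\max_l\|R^l\|$ over all descents.

This is a gauge. It is subadditive because descents can be multiplied termwise once their extra slots are made disjoint. Faithful models of small gauge exist by Lemma 2 and repeated use of Theorem 1.1.

Apply Lemma 9 for $k=1,\dots,p$ in turn, to the graph $G_k$, this gauge, and $B=R_1\otimes\dots\otimes R_{k-1}$. We obtain $R_k,\epsilon_k,N_k$, and we may require $|R_k|_k<\epsilon_l/p$ for all $l<k$. For each $l$ choose a descent $(R_l^k)_{k\le l}$ from $R_l$ that witnesses these bounds, with all extra slots fresh and disjoint. Put
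$$M_k=R_1\otimes\dots\otimes R_k\otimes\big(R^k_{k+1}\otimes\dots\otimes R^k_p\big).$$
The bracket is a $G_k$-model of gauge less than $\epsilon_k$, and remains so when its extra slots are moved.

Let $I$ be the union of the slots of $R_1,\dots,R_p$. Put $D^k_S=E_ID_S^{M_k}$ and $n=\max_kN_k$. Write $P_k$ for (1) with the densities $D^k_S$. By Lemmas 9 and 3,
$$P_k(\lambda=G_k)\ge1-\delta\quad\text{for all }k.$$

For $S\in\mathcal T_k$, the definition of imitation gives $D_S^{k-1}=D_S^k$, factor by factor. Each $S$ checks at most one index. So as $k$ varies, $D_S^k$ takes at most two values, which we label $0$ and $1$.

For $\sigma\in\{0,1\}^K$, let $P_\sigma$ be the law of a run in which the $i$-th distinct experiment is always answered from its density labelled $\sigma_i$. For each $k$ and each sequence $S_1,\dots,S_n$ within the budget, the product of densities in (1) under $P_k$ is the product used by some $P_\sigma$. Hence $P_k\le\sum_\sigma P_\sigma$, and
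$$p(1-\delta)\le\sum_kP_k(\lambda=G_k)\le\sum_\sigma\sum_kP_\sigma(\lambda=G_k)\le2^K.$$
Let $\delta\to0$. ∎

## 7 Conclusion

The number of experiments needed to find a nonparametric causal graph depends on the success concept. Logarithmically many identify it. Logarithmically many also find it in the limit, provided they are chosen adaptively and can randomize almost everything at once. A design fixed in advance needs $p$. A method whose reliability must not decline with more data needs at least $p-1$, however they are chosen. The common reason is that mediators can together imitate a direct effect in every experiment that leaves one of them free.

We have not determined whether adaptive progress costs $p-1$ or $p$ experiments, nor the best constant in the logarithmic bound. It also remains open how the results change if variables can be set to exact real values.
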